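# Matching Exact-Arithmetic Krylov Convergence without Storing the Basis, for Generic Systems with Numerical Range in a Half-Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to preserve the convergence of a Krylov method under rounding errors is to orthogonalize against its whole basis, which takes $N$ vectors of length $n$ after $N$ iterations. Dual-space methods shorten these vectors when there are few observations. We show that, for a large class of problems, they need not be stored at all.

Let $A$ be nonsingular, with numerical range in a closed half-plane whose boundary contains the origin. Let $\Lambda$ bound the dimension, the condition numbers of $A$ and of its eigenvalues, and the reciprocals of the eigenvalue gaps and of the eigencomponents of the right-hand side. For every fixed $\eta>0$, a randomized algorithm attains the relative residual of $N$ steps of exact, unrestarted GMRES to within $1/\Lambda$. Up to powers of $\log\Lambda$, it uses $N^{1+\eta}$ products with $A$ and $n+N^2$ bits of memory. Its working precision is polylogarithmic in $\Lambda$.

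For symmetric positive definite problems, the same resources suffice to match conjugate gradients, their restricted dual-space variant, and the best trust-region step in the Krylov space. The spectral assumptions hold after a small random perturbation of any polynomially conditioned problem of the class. The comparison is then with the exact method on the perturbed problem.

**Keywords:** Krylov methods, reorthogonalization, finite precision, dual-space minimization, preconditioning, trust-region methods

## 1 Introduction

This paper is concerned with the memory needed to obtain, in finite precision, the convergence that Krylov methods have in exact arithmetic. The question is prominent in variational data assimilation, where every Gauss-Newton step calls for a very large linear solve and every matrix-vector product requires the integration of a model.

In exact arithmetic, conjugate gradients (CG) need only a few vectors. Rounding errors destroy the orthogonality of the residuals and delay convergence. The surviving guarantee involves polynomials that are small on intervals around the eigenvalues (Greenbaum 1989), and it can be almost exponentially weaker than the exact one (Musco, Musco and Sidford 2018). Reorthogonalization, whether complete or selective (Parlett and Scott 1979), keeps the $N$ basis vectors. For nonsymmetric matrices, optimal short recurrences do not exist in general (Faber and Manteuffel 1984), and GMRES keeps the basis as well.

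Dual-space methods reduce this cost. The Physical-space Statistical Analysis System (PSAS) (Courtier 1997) and the Restricted Preconditioned Conjugate Gradient method (RPCG) (Gratton and Tshimanga 2009) use vectors whose length is the number of observations. Gratton, Gürol and Toint (2012) showed that limited-memory preconditioners and the Steihaug-Toint truncation can be moved to that space too. Their preconditioner is represented by a small dual matrix, and long vectors are recovered from short ones by operator products. They note that complete reorthogonalization then becomes affordable, and they list steps of Moré-Sorensen type among the open issues. These savings disappear as the number of observations grows.

We show that the same principle applies when the problem has no small dual space of its own, because one of dimension about $N$ can be constructed. Suppose that the numerical range of $A$ lies in a closed half-plane whose boundary contains the origin. This covers positive definite, Hermitian indefinite and nonsymmetric positive real matrices. Suppose also that the eigenvalues are well conditioned, separated and excited by the right-hand side, up to polynomial factors. Theorem 2.1 then matches the residual of $N$ exact GMRES steps on the given system with about $N^{1+\eta}$ products and $n+N^2$ bits. Theorem 3.1 does the same for the model value reached by CG, RPCG and the Krylov trust-region step.

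Nothing else is assumed about the distribution of the eigenvalues. For a sparse matrix and $N\le\sqrt n$, the bit complexity is thus that of $N$ steps of an ideal short recurrence, up to $N^\eta$ and logarithms, and the memory is nearly linear. The method matches the quality of the Krylov iterate and does not reproduce the iterate itself. Its logarithmic factors are large, and we make no claim about practical efficiency.

The closest earlier work is on randomized preconditioning. Nyström and block Krylov methods remove the largest eigenvalues (Frangella, Tropp and Udell 2023; Chen, Huber, Lin and Zaid 2025), and deflation can be carried out without an explicit basis (Balabanov et al. 2025). Multilevel sketching and chains of shifted systems were developed by Dereziński, Musco and Yang (2024) and Dereziński and Sidford (2025). We borrow both implicit deflation and chains of shifts. The guarantees in those works depend on condition numbers of the tail of the spectrum, whereas an exact Krylov method also exploits clusters, gaps and interior outliers at every scale.

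Sketched GMRES (Nakatsukasa and Tropp 2024) avoids orthogonalization, provided that a sufficiently well-conditioned basis can be generated. Algebraic methods solve integer systems in about $n\,\mathrm{nnz}(A)$ bit operations (Kelner 2026), or in about $n^2\,\mathrm{nnz}(A)$ operations and linear space (Liu, Nguyen and Yang 2025). These bounds do not decrease with $N$. Our new ingredient is an analysis in which the unknown residual polynomial of the exact method controls the cost of an entire chain of shifts.

The paper is organized as follows. Section 2 states the main theorem, constructs the preconditioners and proves their convergence properties. Section 3 treats the trust-region subproblem, and Section 4 concludes. Two proofs are given in the appendix.

## 2 Krylov Convergence in a Small Dual Space

### 2.1 Problem Formulation

The linearized problem of data assimilation is to minimize $\frac12\|v\|^2_{B^{-1}}+\frac12\|Hv-\delta y\|^2_{R^{-1}}$. Here $v$ is the departure from the background, $H$ is the linearized observation operator, and $B$ and $R$ are covariance matrices. The substitution $v=BH^TR^{-1/2}x$ gives, up to a constant,

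$$q(x)=\tfrac12x^TWAx-b^TWx, \tag{2.1}$$

where $W=R^{-1/2}HBH^TR^{-1/2}$, $A=I+W$ and $b=R^{-1/2}\delta y$. Without a second-level preconditioner, RPCG minimizes (2.1) over

$$\mathcal K_N=\mathrm{span}\{b,Ab,\dots,A^{N-1}b\}.$$

PSAS minimizes the same expression, with the same $A$, but with $W$ replaced by $I$.

We return to (2.1) in Section 3, and first consider a general system $Ax=b$ in $\mathbb C^n$. Norms are Euclidean, and $\log$ is to base 2. The assumptions involve one parameter $\Lambda=2^L$, where $L$ is an integer.

**(A1)** $\mathrm{Re}(v^*Av)\ge0$ for all $v$. Moreover $\|A^{-1}\|\le1$, $\|A\|\le\Lambda/2$, $\|b\|=1$ and $1\le N\le n\le\Lambda$.

**(A2)** The eigenvalues $\lambda$ of $A$ are simple and at least $1/\Lambda$ apart. Their spectral projectors satisfy $\|P_\lambda\|\le\Lambda$ and $\|P_\lambda b\|\ge1/\Lambda$.

Any nonsingular matrix of the half-plane class satisfies (A1), for some $\Lambda$, after multiplication by a scalar. Note that $\|f(A)\|\le\Lambda^2\max_\lambda|f(\lambda)|$ for every function $f$.

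We use the standard floating-point model with unit roundoff $u$, disregarding overflow and underflow. A *routine for a matrix $Y$ with error $\epsilon$* is a procedure that maps any $v$ to $Yv+e$ with $\|e\|\le\epsilon\|v\|$. The errors are otherwise arbitrary. The matrix $A$ is available only through a routine with error $\Lambda^3u$, and products with $A^*$ are never used.

Fix $\eta\in(0,1]$. The constants $c_0,c_1,\dots$ and those in $O(\cdot)$ are absolute, while $\widetilde O(\cdot)$ hides a factor $L^{O(1/\eta)}$. We assume that $L$ exceeds a suitable constant depending on $\eta$, which can be arranged by increasing $\Lambda$.

**Theorem 2.1** *Suppose that (A1) and (A2) hold. There is a randomized algorithm which, given $b$, $N$, $\Lambda$ and the routine for $A$, returns with probability at least $0.99$ a vector $\widehat x$ such that*

$$\|b-A\widehat x\|\le\min_{x\in\mathcal K_N}\|b-Ax\|+\Lambda^{-1}. \tag{2.2}$$

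*It works with $\log(1/u)=\widetilde O(1)$ bits of precision. It uses $\widetilde O(N^{1+\eta})$ products with $A$, $\widetilde O(n+N^2)$ bits of memory and $\widetilde O(N^{1+\eta}(n+N^2))$ further bit operations.*

The next lemma, proved in the appendix, shows that (A2) can be obtained at the price of a small backward error.

**Lemma 2.2** *Suppose that $\mathrm{Re}(v^*A_0v)\ge0$ for all $v$, $\|A_0^{-1}\|\le\frac12$, $\|A_0\|\le\kappa$, $\|b_0\|=1$ and $0<\varepsilon\le\frac12$. In each of the following cases, one can draw $E_0$ and $e_0$ such that, with probability at least $0.99$, both have norm at most $\varepsilon$, and $A=A_0+E_0$ and $b=(b_0+e_0)/\|b_0+e_0\|$ satisfy (A1) and (A2).*

*(i) $A_0$ or $\mathrm iA_0$ is Hermitian. Then $E_0$ is diagonal and $L=O(\log(n\kappa/\varepsilon))$.*

*(ii) $\kappa/\varepsilon$ is bounded by a fixed power of $n$, and $n$ is large. Then $E_0$ has $O(n\log^2n)$ nonzero entries and $L$ is polylogarithmic in $n$.*

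### 2.2 A Preconditioner Stored in Dual Space

The basic step inverts a matrix $C$ when some polynomial in $C$ of low degree is nearly of low rank. We use the following result of Cohen (2016). For $k\le\Lambda^{O(1)}$, there is a random real matrix $S$ with $O(kL)$ rows and $n$ columns of unit norm, each with $O(L)$ nonzero entries, such that for any fixed subspace of dimension at most $k$,

$$\|Sv\|\ge\tfrac12\|v\|\quad\text{for all }v\text{ in the subspace} \tag{2.3}$$

with probability at least $1-L^{-2}$. Complex subspaces are covered by separating real and imaginary parts. We call $S$ an *embedding for dimension $k$*. It takes $\widetilde O(n)$ bits, and $\|S\|\le\sqrt n\le\Lambda$.

Let $|\phi|$ denote the Euclidean norm of the coefficients of a polynomial $\phi$. The parameters of Algorithm 2.1 are a rank $\ell\le\Lambda^2$ and a degree $d$ with $L\le d=\widetilde O(1)$. We set $\tau=2^{-5d}\Lambda^{-24}$.

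> **Algorithm 2.1: Approximate inverse in dual space**
>
> 1. Draw an embedding $\Omega^T$ for dimension $\ell$. Define $K=[\Omega,C\Omega,\dots,C^d\Omega]$, without storing it. Draw an embedding $S$ for dimension equal to the number of columns of $K$.
> 2. Compute $Z=SCK$ one column at a time, and store $G=(Z^*Z+\tau^2I)^{-1}Z^*$. Define $E=I-CKGS$.
> 3. Draw $J=8(d+1)^2L^2$ independent random sign vectors $g_i$. Among polynomials of degree at most $d$ with $\phi(0)=1$, minimize
> $$\Phi(\phi)=\frac1J\sum_{i=1}^J\|E\phi(C)g_i\|^2+\tau^2|\phi|^2 .$$
> 4. If the computed minimum exceeds $\Lambda^{-30}$, reject. Otherwise accept, and return a routine for
> $$X=\chi(C)+KGS\phi(C),\qquad \chi(z)=(1-\phi(z))/z .$$

In the formula for $X$, the symbols $G$ and $\phi$ denote the stored values. Thus $X$ is a fixed matrix, and its distance to $C^{-1}$ is a separate matter from the error of its routine. The former will be only polynomially small, while the latter must be much smaller.

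A product with $K$ is evaluated by Horner's rule. One application of $X$ therefore takes $2d$ products with $C$ and $\widetilde O(n+\ell^2)$ other operations. The construction takes $\widetilde O(\ell)$ products with $C$, $\widetilde O(n\ell+\ell^3)$ other operations and $\widetilde O(n+\ell^2)$ stored numbers.

**Lemma 2.3** *Suppose that $\|C\|\le3$, $\|C^{-1}\|\le\Lambda^3$, and that the routine for $C$ has error $\epsilon\in[u,2^{-cd}]$, for a sufficiently large absolute constant $c$. With probability at least $1-3L^{-2}$, the following both hold.*

*(i) If Algorithm 2.1 accepts, then $\|I-CX\|\le\Lambda^{-14}$, and the routine for $X$ has error $2^{O(d)}\epsilon$.*

*(ii) It accepts if there is a polynomial $\phi$ of degree at most $d$, with $\phi(0)=1$ and $|\phi|\le2^{5d}$, such that $\phi(C)=F+F'$ with $\mathrm{rank}\,F\le\ell$ and $\|F'\|\le\Lambda^{-25}$.*

**Proof.** We begin with rounding errors. All dimensions and norms that occur are at most $2^{O(d)}$. Each computed vector results from $O(d)$ products with $C$ and a bounded number of other linear maps of norm $2^{O(d)}$. Steps 2 and 3 solve Hermitian systems whose eigenvalues lie between $\tau^2$ and $2^{O(d)}$. By the standard bounds for inner products and Cholesky factorization (Higham 2002), the computed $G$, $\phi$ and $\Phi(\phi)$ have absolute errors $2^{O(d)}\epsilon$. The routine for $X$ has an error of the same form. In the rest of the proof, $G$, $E$ and $\Phi$ denote the exact quantities.

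(i) Let $\{E_a\}$ be a Frobenius-orthonormal basis of the space $\{E\phi(C):\deg\phi\le d\}$. This space does not depend on the $g_i$. The trace estimator $g_i^TE_a^*E_{a'}g_i$ has mean $\delta_{aa'}$ and variance at most $2\|E_a^*E_{a'}\|_F^2\le2$ (Hutchinson 1989). The matrix $\Gamma$ of the averages over $i$ thus satisfies $\mathbb E\|\Gamma-I\|_F^2\le2(d+1)^2/J$. By Markov's inequality, $\Gamma\succeq\frac12I$ with probability at least $1-L^{-2}$. In that event,

$$\|E\phi(C)\|_F^2\le2\Phi(\phi)\quad\text{for all }\phi\text{ of degree at most }d.$$

Acceptance then gives $\|E\phi(C)\|\le2\Lambda^{-15}$. Since $I-CX$ equals $E\phi(C)$ up to the effect of the error in $G$, (i) follows.

(ii) Fix such a $\phi$, and let the columns of $U$ be an orthonormal basis of the range of $F^*$. With probability at least $1-2L^{-2}$, property (2.3) holds for $\Omega^T$ on the range of $U$ and for $S$ on the range of $CK$.

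Let $\|v\|=1$ and $v'=C^{-1}v$. There is a vector $a$ with $U^*\Omega a=U^*v'$ and $\|a\|\le2\Lambda^3$. Write $\phi(C)\Omega a=K\alpha$, where $\|\alpha\|=|\phi|\,\|a\|$. Because $F(v'-\Omega a)=0$, we have

$$\phi(C)v=CK\alpha+e,\qquad e=CF'(v'-\Omega a),$$

with $\|e\|\le\Lambda^{-20}$ and $\tau\|\alpha\|\le\Lambda^{-20}$.

The vector $\widehat\alpha=GS\phi(C)v$ minimizes $\|S\phi(C)v-Z\widehat\alpha\|^2+\tau^2\|\widehat\alpha\|^2$. Comparison with $\alpha$ gives $\|S\phi(C)v-Z\widehat\alpha\|\le2\Lambda^{-19}$, and hence $\|Z(\alpha-\widehat\alpha)\|\le3\Lambda^{-19}$. By (2.3),

$$\|E\phi(C)v\|=\|CK(\alpha-\widehat\alpha)+e\|\le7\Lambda^{-19}.$$

Therefore $\Phi(\phi)\le\Lambda^{-34}$, and the algorithm accepts. □

### 2.3 A Hierarchy of Shifted Preconditioners

For $s>0$, define

$$y_s(z)=\frac s{z+s},\qquad Y_s=y_s(A).$$

By (A1), $\|Y_s\|\le1$. We construct approximations $\widetilde Y_s$ for decreasing powers of two. Set

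$$\beta=L^{\lceil5/\eta\rceil},\quad h=\Big\lceil\frac{\log N}{\log\beta}\Big\rceil,\quad d=c_3\beta L^4,\quad \ell_j=\max\{2NL\beta^{-j},\,c_2L\},$$

where the integers $c_2$ and $c_3$ are fixed in the proof of Lemma 2.8.

> **Algorithm 2.2: Hierarchy of shifts**
>
> 1. Set $s_0=\Lambda$ and $\widetilde Y_\Lambda=\sum_{i<11L}(-A/\Lambda)^i$.
> 2. For $j=0,\dots,h-1$, set $s=s_j$ and $s_{j+1}=s$, and do the following for $s'=s/2,s/4,\dots$ while $s'\ge1/\Lambda$.
>    - Apply Algorithm 2.1 to $C=I-(1-s'/s)\widetilde Y_s$, with $\ell=\lceil\ell_j\rceil$.
>    - If it rejects, go to the next $j$.
>    - Otherwise set $\widetilde Y_{s'}=\frac{s'}{s-s'}(X-I)$ and $s_{j+1}=s'$.

The algorithm needs no spectral information. At each level it decreases the shift for as long as the test succeeds.

**Lemma 2.4** *Suppose that (A1) holds and that $\log(1/u)$ is a sufficiently large multiple of $Ld$. With probability at least $0.99$, the conclusions of Lemma 2.3 hold at every call, and for every power of two $s\in[s_h,\Lambda]$,*

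$$\widetilde Y_s=y_s(A_s)\quad\text{for some }A_s\text{ with }\|A_s-A\|\le\Lambda^{-6}. \tag{2.4}$$

*In that event, a product with $Y_s$ can be computed with error $\Lambda^{-c}$ for any fixed $c$. Algorithm 2.2, followed by $\widetilde O(1)$ such products, stays within the resources of Theorem 2.1.*

**Proof.** We use the following perturbation bound. If $\|M\|\le2\Lambda$ and $\|M'-M^{-1}\|\le\Lambda^{-10}$, then $M'$ is invertible and $\|M'^{-1}-M\|\le\Lambda^{-7}$. With $M=A+\Lambda I$ and $M'=\widetilde Y_\Lambda/\Lambda$, it gives $\|A_\Lambda-A\|\le\Lambda^{-7}$.

Suppose that (2.4) holds for $s$. By (A1), $\|(A_s+rI)^{-1}\|\le2/r$ for $r\ge1/\Lambda$. Since

$$C=(A_s+s'I)(A_s+sI)^{-1},\qquad C^{-1}=I+(s-s')(A_s+s'I)^{-1}, \tag{2.5}$$

we have $\|C\|\le3$ and $\|C^{-1}\|\le\Lambda^3$. On acceptance, Lemma 2.3(i) yields

$$\|\widetilde Y_{s'}/s'-(A_s+s'I)^{-1}\|=\frac{\|X-C^{-1}\|}{s-s'}\le\Lambda^{-10},$$

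so that $\|A_{s'}-A_s\|\le\Lambda^{-7}$. There are $h\le L$ levels, which proves (2.4).

The errors of the routines are at most $2^{O((h+1)d)}u$, so the error hypothesis of Lemma 2.3 holds throughout. There are at most $3L$ calls, each with fresh randomness, so the failure probability is at most $9/L$. Also, $\|I-(A+sI)\widetilde Y_s/s\|\le2\Lambda^{-5}$. A bounded number of steps of iterative refinement therefore gives a product with $Y_s$ to the stated accuracy.

For large $L$ we have $2d\le\beta L^5\le\beta^{1+\eta}$. A product with $\widetilde Y_{s_j}$ thus costs at most $11L\,\beta^{(1+\eta)j}$ products with $A$. For $j<h$ we have $\beta^j<N$, and level $j$ makes $\widetilde O(N\beta^{-j})$ such products. Its cost is $\widetilde O(N\beta^{\eta j})=\widetilde O(N^{1+\eta})$. Since $\beta^h\le\beta N$, the same bound holds for a product with any $\widetilde Y_s$. The bounds on memory and other operations follow from $\ell_j=\widetilde O(N)$ and the counts in Section 2.2. □

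### 2.4 Convergence Properties

It remains to show that the final shift $s_h$ is small enough. Assumptions (A1) and (A2) are in force from now on. Call a polynomial

$$\pi(z)=\prod_{i=1}^N(1-\zeta_iz)$$

*admissible* if $\mathrm{Re}\,\zeta_i\ge0$ and $|\zeta_i|\le1$ for all $i$, and $|\pi(\lambda)|\le\Lambda^2$ at every eigenvalue of $A$. The residual polynomials of GMRES and CG will turn out to be admissible. We fix an admissible $\pi$ and define

$$\mu(r)=\log\max_{|z|\le r}|\pi(z)| .$$

This quantity measures the part of the degree of $\pi$ that is used at scale $r$. We shall prove that each level divides a bound on it by $\beta$. The first lemma shows that, because the zeros lie in a half-plane, $\mu$ is controlled by values of $\pi$ away from the spectrum.

**Lemma 2.5** *There is an integer $c_0\ge1$ such that, for every $s>0$, one of the points $w\in\{-s,\,-s\pm\mathrm is/4\}$ satisfies $\log|\pi(w)|\ge\mu(8s)/c_0$.*

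**Proof.** Only $\mathrm{Re}\,\zeta_i\ge0$ is used, so we may rescale to $s=1$. Let $V$ be the largest of the three values $\ln|\pi(w)|$, and put

$$\nu=\sum_i\ln(1+|\zeta_i|^2),\qquad\alpha=\sum_{|\zeta_i|\le1/4}\zeta_i .$$

Since $|1+\zeta_i|^2\ge1+|\zeta_i|^2$, we have $\nu\le2V$.

Let $|z|\le8$, and let $w$ be one of the three points. If $|\zeta_i|>1/4$, then

$$|1-\zeta_iw|=|\zeta_i|\,|\zeta_i^{-1}-w|\ge\tfrac14,\qquad|1-\zeta_iz|\le1+8|\zeta_i| .$$

If $|\zeta_i|\le1/4$, then

$$\ln|1-\zeta_iw|\ge-\mathrm{Re}(\zeta_iw)-|\zeta_iw|^2,\qquad\ln|1-\zeta_iz|\le-\mathrm{Re}(\zeta_iz)+\tfrac12|\zeta_iz|^2 .$$

Summing these bounds gives

$$\ln|\pi(w)|\ge-\mathrm{Re}(\alpha w)-O(\nu),\qquad\ln|\pi(z)|\le8|\alpha|+O(\nu).$$

The largest of the three values $-\mathrm{Re}(\alpha w)$ is $\mathrm{Re}\,\alpha+|\mathrm{Im}\,\alpha|/4\ge|\alpha|/4$. Hence $|\alpha|=O(V)$, and so $\ln|\pi(z)|\le O(V)$. □

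The next lemma provides a fractional power of $\pi$. It is a discrete counterpart of the approximation of subharmonic functions by Yulmukhametov (1985), and is proved in the appendix.

**Lemma 2.6** *There is an integer $c_1\ge1$ with the following property. For every $t>0$ there is a polynomial $p$ such that*

$$\big|\log|p(z)|-t\log|\pi(z)|\big|\le c_1L^3$$

*whenever $\Lambda^{-2}\le|z|\le\Lambda^2$ and $|1-\zeta_iz|\ge\Lambda^{-3}$ for all $i$.*

A polynomial that is moderate at scale $s$ can be replaced by a polynomial of low degree in $y_s$.

**Lemma 2.7** *Let $s\ge1/\Lambda$, let $p$ be a polynomial with $|p|\le2^{k/2}$ on the disc $|z|\le2s$, and let $T$ be its Taylor polynomial of degree $k$ at $0$. Then $Ty_s^{4k}$ is a polynomial of degree at most $4k$ in $y_s$. Moreover:*

*(i) if $|z|\le s$, then $|T(z)-p(z)|\le2^{-k/2}$;*

*(ii) if $|z|\ge s$ and $\mathrm{Re}\,z\ge-\Lambda^{-3}$, then $|y_s(z)|^{4k}\le2^{-k}$ and $|T(z)y_s(z)^{4k}|\le2\cdot2^{-k/2}$.*

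**Proof.** The first claim follows from $zy_s(z)=s(1-y_s(z))$. By Cauchy's estimate, the $j$th coefficient of $p$ has modulus at most $2^{k/2}(2s)^{-j}$. This gives (i), and it gives $|T(z)|\le2\cdot2^{k/2}|z/s|^k$ for $|z|\ge s$. In case (ii) we have $|1+z/s|^2\ge1-2\Lambda^{-2}+|z/s|^2$, so $|1+z/s|\ge\max\{|z/s|,2^{1/3}\}$. Hence $|y_s(z)|^{4k}\le|s/z|^k2^{-k}$, and (ii) follows. □

Call an eigenvalue *captured* if it lies at distance less than $1/(2\Lambda)$ from a zero of $\pi$, and *free* otherwise. Near a captured eigenvalue, $\pi$ may be enormous. The low-rank term in Lemma 2.3 will account for those eigenvalues.

If $z$ is within $\Lambda^{-3}$ of a free eigenvalue $\lambda$, each factor of $\pi$ grows by at most a factor $1+2\Lambda^{-2}$ from $\lambda$ to $z$. Also, $z$ is at least $1/(4\Lambda)$ away from every zero, and $\frac12\le|z|\le\Lambda$. It follows that

$$|\pi(z)|\le\Lambda^3,\qquad|1-\zeta_iz|\ge\Lambda^{-3}\ \text{ for all }i. \tag{2.6}$$

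We can now construct the polynomial required by Lemma 2.3(ii).

**Lemma 2.8** *Let $1/\Lambda\le s'\le s/2\le\Lambda/2$, and suppose that*

$$\mu(8s')\ge\max\{\mu(4s)/\beta,\ c_2L\}. \tag{2.7}$$

*Let $C$ be given by (2.5), with $\|A_s-A\|\le\Lambda^{-6}$. Then there is a polynomial $\phi$ of degree at most $d$, with $\phi(0)=1$ and $|\phi|\le2^{5d}$, such that $\phi(C)$ is within $\Lambda^{-25}$ of a matrix of rank at most $\mu(4s)$.*

**Proof.** Set $c_2=6c_0$, $c_3=1624c_0c_1$ and $D=c_1L^3$. Call $z$ *good* if $\mathrm{Re}\,z\ge-\Lambda^{-3}$ and either $|z|\ge s$ or $z$ is within $\Lambda^{-3}$ of a free eigenvalue.

*Step 1: a fractional power.* Apply Lemma 2.5 at $s'$ to obtain $w$ with

$$V:=\log|\pi(w)|\ge\mu(8s')/c_0\ge6L .$$

Take $p$ from Lemma 2.6 with $t=6D/V$. Every zero of $\pi$ is at least $s'$ away from $w$, which implies $|1-\zeta_iw|\ge1/4$. Hence $\log|p(w)|\ge5D$. Within $\Lambda^{-3}$ of a free eigenvalue, (2.6) gives $\log|p|\le3Lt+D\le4D$.

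Choose $r\in[2s,4s]$ that differs by at least $s/(2N)$ from the modulus of every zero of $\pi$. On the circle $|z|=r$ we have $|1-\zeta_iz|\ge1/(16N)$, so Lemma 2.6 applies there. By (2.7) and the maximum principle,

$$\log|p(z)|\le t\mu(4s)+D\le7c_0\beta D\qquad(|z|\le2s).$$

*Step 2: truncation.* Apply Lemma 2.7 with $k=14c_0\beta D$, and let $\psi=Ty_s^{4k}$. Since $|w|\le s$ and $|y_s(w)|\ge1$, we have $|\psi(w)|\ge2^{5D}-1$. At a good point, $|y_s|^{4k}\le(1-\Lambda^{-2})^{-4k}\le2$, so the two cases of Lemma 2.7 give $|\psi|\le2(2^{4D}+1)$. Thus $g=\psi/\psi(w)$ satisfies $|g|\le1/8$ at all good points.

*Step 3: normalization at $-s'$.* Define

$$f(z)=1-\frac{z+s'}{z-w}\,(1-g(z)).$$

The singularity at $w$ is removable, and $f(-s')=1$, also when $w=-s'$. The function $f$ is bounded at infinity, and its only pole is at $-s$, of order at most $4k$. It is therefore a polynomial of degree at most $4k$ in $(z+s')/(z+s)$.

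At a good point, $|z-w|\ge s'(1-\Lambda^{-2})$, so the fraction in $f$ differs from $1$ by at most $0.3$. Hence $|f|\le0.3+1.3/8<1/2$. Define $\phi$ by

$$\phi\Big(\frac{z+s'}{z+s}\Big)=f(z)^{29L}.$$

Then $\phi(0)=1$ and $\deg\phi\le116kL=d$.

All real $z\ge s$ are good, so $\phi$ is bounded by $1$ on $[3/4,1]$. By Bernstein's lemma, a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has modulus at most $(2|z|+1)^d$ at any complex $z$. Hence $\phi$ is bounded by $31^d$ on the unit circle, and Parseval's identity gives $|\phi|\le2^{5d}$.

*Step 4: the rank.* On the circle of radius $\Lambda^{-3}$ about an eigenvalue of $A$, the resolvent of $A$ has norm at most $\Lambda^5$. The resolvent of any matrix within $\Lambda^{-6}$ of $A$ then has norm at most $2\Lambda^5$ there. Each circle thus encloses exactly one eigenvalue of $A_s$, whose spectral projector has norm at most $2\Lambda^2$. In the spectral decomposition of $\phi(C)=f(A_s)^{29L}$, the good eigenvalues contribute a matrix of norm at most $2n\Lambda^2\Lambda^{-29}\le\Lambda^{-25}$.

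Every other eigenvalue of $A_s$ has modulus less than $s$ and corresponds to a captured eigenvalue of $A$. By the separation in (A2), these correspond to distinct zeros of $\pi$ in the disc $|z|\le2s$. Jensen's formula bounds the number of such zeros by $\mu(4s)$. □

**Lemma 2.9** *In the event of Lemma 2.4, every admissible $\pi$ satisfies $\mu(4s_h)\le c_2L$.*

**Proof.** We show by induction that $\mu(4s_j)\le\ell_j$. Initially, $\mu(4\Lambda)\le N\log(1+4\Lambda)\le2NL$.

Suppose that the bound holds for $j$. If level $j$ ends without a rejection, then $s_{j+1}=1/\Lambda$ and $\mu(4s_{j+1})\le N\log(1+4/\Lambda)\le6$. Otherwise the shift $s'=s_{j+1}/2$ was rejected. By Lemmas 2.8 and 2.3(ii), condition (2.7) fails for $s=s_j$. Therefore

$$\mu(4s_{j+1})=\mu(8s')<\max\{\ell_j/\beta,\ c_2L\}\le\ell_{j+1}.$$

Finally, $\beta^h\ge N$ gives $\ell_h=c_2L$. □

At the final shift, $O(L)$ vectors can therefore replace the whole Krylov basis. Set $k=(2c_2+20)L$ and $m=4k$.

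**Lemma 2.10** *Let $s=s_h$, and suppose that $\mu(4s)\le c_2L$. There is a polynomial $\rho$ of degree at most $m$ in $y_s$ which, as a function of $z$, satisfies $\rho(0)=1$ and*

$$|\rho(\lambda)-y_s(\lambda)^m\pi(\lambda)|\le3\Lambda^{-10}\quad\text{at every eigenvalue }\lambda. \tag{2.8}$$

*For $0\le\sigma\le s/2$ we have $|\rho(-\sigma)|\ge|\pi(-\sigma)|-\Lambda^{-10}$. The vector $x_\sigma$ defined by*

$$b-(A+\sigma I)x_\sigma=\rho(A)b/\rho(-\sigma)$$

*has the form $\sum_{i=1}^ma_iY_s^ib$, with $\|a\|\le\Lambda^{c_4}$ for a constant $c_4\ge2$. If $\pi$ has real coefficients, $a$ is real.*

**Proof.** Apply Lemma 2.7 to $p=\pi$, and let $\rho=Ty_s^m$. We have $2^{-k/2}\le\Lambda^{-10}$, $|y_s(\lambda)|\le1$ and $|\pi(\lambda)|\le\Lambda^2$, so the two cases of that lemma give (2.8). The bound at $-\sigma$ follows from case (i) and $y_s(-\sigma)\ge1$. Since $|\pi(-\sigma)|\ge1$, it implies $|\rho(-\sigma)|\ge1/2$.

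As a polynomial in $y=y_s$, the function $\rho$ is bounded by $1$ on $[0,1/2]$, by case (ii). Bernstein's lemma bounds its coefficients by $2^{O(m)}$. With $\gamma=1-\sigma/s$, we have

$$\frac1{z+\sigma}=\frac{y}{s(1-\gamma y)} . \tag{2.9}$$

The polynomial $1-\rho/\rho(-\sigma)$ vanishes at $y=1/\gamma$, so it is divisible by $1-\gamma y$. As $|\gamma|\le1$, each coefficient of the quotient is bounded by the sum of the moduli of the coefficients of the dividend. Since $m=O(L)$ and $s\ge1/\Lambda$, the claim follows. □

**Proof of Theorem 2.1.** Let $\pi(A)b$ be the residual after $N$ exact GMRES steps. We check that $\pi$ is admissible. For each $i$, put $v=\prod_{j\ne i}(I-\zeta_jA)b$. This vector is nonzero, by (A2) and $N\le n$. The number $\zeta_i$ minimizes $\|v-\zeta Av\|$, so

$$\zeta_i=(Av)^*v/\|Av\|^2 .$$

By (A1), $\mathrm{Re}\,\zeta_i\ge0$ and $|\zeta_i|\le1$. Furthermore, $|\pi(\lambda)|\,\|P_\lambda b\|=\|P_\lambda\pi(A)b\|\le\Lambda$, so $|\pi(\lambda)|\le\Lambda^2$.

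Run Algorithm 2.2, assume the event of Lemma 2.4, and put $s=s_h$. Lemmas 2.9 and 2.10 give

$$\|b-Ax_0\|=\|\rho(A)b\|\le\|Y_s^m\pi(A)b\|+3\Lambda^{-8}\le\|\pi(A)b\|+3\Lambda^{-8}.$$

Now form $\mathcal Z=[Y_sb,\dots,Y_s^mb]$, minimize

$$\|b-A\mathcal Za\|^2+\Lambda^{-2c_4-6}\|a\|^2,$$

and return $\widehat x=\mathcal Za$. By comparison with $x_0$, the exact minimizer has residual at most $\|\pi(A)b\|+2\Lambda^{-3}$. The normal equations have eigenvalues between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Computing the products with $Y_s$ with error $\Lambda^{-c}$, for a large enough constant $c$, therefore changes the residual by at most $\Lambda^{-2}$. This proves (2.2), and Lemma 2.4 gives the resource bounds. □

## 3 The Trust-Region Subproblem

To globalize a Gauss-Newton method, one minimizes (2.1) subject to $\|x\|_W\le\Delta$, where $\|x\|_W^2=x^TWx$. For $W=A-I$, this is the constraint in the dual Steihaug-Toint algorithm of Gratton, Gürol and Toint (2012) without second-level preconditioning. It describes a ball about the background. For a ball about the current iterate, one takes $W=I$ and lets $A$ be the primal Hessian in the variables scaled by $B^{1/2}$.

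The Steihaug-Toint method stops when CG reaches the boundary. The Lanczos method of Gould, Lucidi, Roma and Toint (1999) continues to the best feasible point of $\mathcal K_N$, whose model value is

$$q_N(\Delta)=\min\{q(x):x\in\mathcal K_N,\ \|x\|_W\le\Delta\}.$$

The hierarchy of Section 2.3 matches this value too.

**Theorem 3.1** *Let $A$ be real symmetric positive definite, let $b$ be real, and suppose that (A1) and (A2) hold. Let $W=I$, or let $W=A-I$ with $W\succeq\Lambda^{-1}I$. For any $\Delta\in[1/\Lambda,\infty]$ one can compute, with the resources and success probability of Theorem 2.1, a vector $\widehat x$ such that*

$$\|\widehat x\|_W\le\Delta,\qquad q(\widehat x)\le q_N(\Delta)+\Lambda^{-1}.$$

**Proof.** Let $\omega_\lambda$ be the eigenvalue of $W$ associated with $\lambda$. For $\sigma\ge0$, put $q_\sigma(x)=q(x)+\frac\sigma2\|x\|_W^2$. If $b-(A+\sigma I)x=f(A)b$ with $f$ real, then

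$$q_\sigma(x)-\min q_\sigma=\frac12\sum_\lambda\frac{\omega_\lambda}{\lambda+\sigma}\,\|P_\lambda b\|^2f(\lambda)^2 . \tag{3.1}$$

The weights in this sum add up to at most $1$.

Let $\pi$ be the residual polynomial of the minimizer of $q$ over $\mathcal K_N$. It is orthogonal to all polynomials of degree less than $N$ for the weights $\omega_\lambda\|P_\lambda b\|^2$, so its zeros lie in $[1,\Lambda/2]$. Comparison with $f=1$ in (3.1), together with $\omega_\lambda/\lambda\ge\Lambda^{-2}$ and (A2), gives $|\pi(\lambda)|\le\Lambda^2$. Thus $\pi$ is admissible. By the same orthogonality, the minimizer of $q_\sigma$ over $\mathcal K_N$ corresponds to $f=\pi_\sigma:=\pi/\pi(-\sigma)$.

Run Algorithm 2.2, and assume the event of Lemma 2.4. Let the columns of $\mathcal Z$ be the vectors $Y_s^ib$ and $(A/\Lambda)^{i-1}b$, for $1\le i\le m$ and all powers of two $s\in[s_h,\Lambda]$. There are $O(L^2)$ of them. Put $\mathcal C=\{\mathcal Za:a\text{ real},\ \|a\|\le\Lambda^{c_4}\}$. We claim that

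$$\min_{\mathcal C}q_\sigma\le\min_{\mathcal K_N}q_\sigma+\Lambda^{-4}\qquad\text{for every }\sigma\ge0. \tag{3.2}$$

There are three cases.

1. If $\sigma\le s_h/2$, use the vector $x_\sigma$ of Lemma 2.10. Its function $f$ satisfies $|f(\lambda)|\le|\pi_\sigma(\lambda)|+\Lambda^{-7}$. As $|\pi_\sigma(\lambda)|\le\Lambda^2$, it follows that $f(\lambda)^2\le\pi_\sigma(\lambda)^2+\Lambda^{-4}$.
2. If $s/2\le\sigma\le s$ for one of the shifts $s$, use $x=s^{-1}\sum_{i=1}^m(1-\sigma/s)^{i-1}Y_s^ib$. By (2.9), $f=((1-\sigma/s)y_s)^m$, so $|f(\lambda)|\le2^{-m}$.
3. If $\sigma\ge\Lambda$, use $x=\sigma^{-1}\sum_{i<m}(-A/\sigma)^ib$. Again $|f(\lambda)|\le2^{-m}$.

In each case $x\in\mathcal C$, and (3.1) gives (3.2).

The set $\mathcal C$ is compact and convex, and $x=0$ is strictly feasible. For finite $\Delta$, strong duality on $\mathcal C$ and weak duality on $\mathcal K_N$ give

$$\min_{x\in\mathcal C,\ \|x\|_W\le\Delta}q(x)=\sup_{\sigma\ge0}\Big(\min_{\mathcal C}q_\sigma-\frac{\sigma\Delta^2}2\Big)\le q_N(\Delta)+\Lambda^{-4}. \tag{3.3}$$

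For $\Delta=\infty$, the same bound is the case $\sigma=0$ of (3.2).

It remains to solve the small problem numerically. The function $q$ is convex, with $q(0)=0$ and $q\ge-\frac12$. Reducing the radius to $(1-\Lambda^{-4})\Delta$ therefore raises the minimum in (3.3) by at most $\Lambda^{-4}$, and leaves a margin of at least $\Lambda^{-5}$ in the constraint. The reduced problem is a convex program in $O(L^2)$ variables. Its feasible set contains a ball of radius $\Lambda^{-O(1)}$ and lies in one of radius $\Lambda^{c_4}$. Its data have size $\Lambda^{O(1)}$, and Lemma 2.4 provides them to accuracy $\Lambda^{-c}$ for any fixed $c$. The ellipsoid method (Grötschel, Lovász and Schrijver 1988) solves it to any such accuracy in $L^{O(1)}$ bit operations. For $c$ large enough, the margin absorbs the errors in the constraint, and the total error in $q$ is below $\Lambda^{-1}$. □

With $\Delta=\infty$, the theorem matches $N$ exact steps of CG, PSAS or RPCG. For finite $\Delta$, the Cauchy point and any Steihaug-Toint point reached within $N$ steps are feasible points of $\mathcal K_N$. The computed step therefore achieves their model decrease, up to $1/\Lambda$.

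## 4 Conclusions

Dual-space solvers save memory by representing a preconditioner with a small matrix and regenerating long vectors through operator products. We have shown that this principle does not depend on having few observations. For systems with numerical range in a half-plane that satisfy (A2), a hierarchy of sketched dual spaces matches $N$ exact Krylov steps with $\widetilde O(N^{1+\eta})$ products and $\widetilde O(n+N^2)$ bits. For positive definite models, the same hierarchy matches the best trust-region step in the Krylov space.

Three questions remain open. The factor $N^\eta$ comes from a polylogarithmic loss at each level, and we do not know whether it is necessary. Our analysis needs polylogarithmic precision, also in the products with $A$, and a practical method would have to work with much less. Finally, Lemma 2.5 fails for polynomials such as $1-z^N$, so spectra that surround the origin require another idea.

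## Appendix: Proofs of Lemmas 2.2 and 2.6

**Proof of Lemma 2.2.** In case (i), add independent uniform variables on $[\varepsilon/2,\varepsilon]$ to the diagonal of the Hermitian matrix. This preserves the half-plane condition. Minami's estimate (Minami 1996; Graf and Vaghi 2007) applies to any Hermitian matrix perturbed by independent, identically distributed diagonal entries of density at most $\varrho$. It states that an interval of length $l$ contains two or more eigenvalues with probability at most $5(\varrho nl)^2$. Cover the spectrum by $O(\kappa\Lambda)$ intervals of length $2/\Lambda$ that overlap by half. A gap smaller than $1/\Lambda$ then has probability $O(\kappa n^2\varepsilon^{-2}/\Lambda)$. The spectral projectors have norm one.

In case (ii), we use the theorem of Shah, Srivastava and Zeng (2024). If independent complex Gaussians are added to $O(n\log^2n)$ random entries of a matrix of polynomially bounded norm, then with high probability the logarithms of the eigenvector condition number and of the inverse eigenvalue gap are polylogarithmic in $n$. The added matrix $E_1$ has norm at most $n$ with high probability. Apply the theorem to $2nA_0/\varepsilon$, and take $E_0=\frac\varepsilon2(I+E_1/n)$. The identity term preserves the half-plane condition and changes neither gaps nor eigenvectors.

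In both cases $\|A^{-1}\|\le1$. Draw the entries of $e_0$ independently and uniformly from $[-\varepsilon/\sqrt n,\varepsilon/\sqrt n]$. If $v$ is a unit left eigenvector for $\lambda$, then $\|P_\lambda b\|\ge|v^*b|$. Some entry of $v$ has modulus at least $n^{-1/2}$. Conditioning on the other entries of $e_0$ shows that $|v^*(b_0+e_0)|\le2/\Lambda$ has probability at most $2n/(\varepsilon\Lambda)$. A union bound over the eigenvalues and the stated choices of $L$ complete the proof. □

**Proof of Lemma 2.6.** We combine the rounding argument of Beck and Fiala (1981) with multipole expansions (Greengard and Rokhlin 1987).

Subdivide the square $[-2,2)^2\subset\mathbb C$ dyadically, down to side $\Lambda^{-5}/4$. This takes $O(L)$ generations. A square $Q$ has centre $z_Q$ and side $l_Q$. Form a matrix with one column for each $i$, whose rows are the real and imaginary parts of

$$\mathbf 1_Q(\zeta_i)\Big(\frac{\zeta_i-z_Q}{l_Q}\Big)^j,\qquad\text{for all squares }Q\text{ and all }j\ge0 .$$

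Since $|\zeta_i-z_Q|\le l_Q/\sqrt2$ when $\zeta_i\in Q$, every column has $\ell_1$ norm at most some $\Theta=O(L)$.

We round the vector $(t,\dots,t)$ to integers $e_i\in\{\lfloor t\rfloor,\lceil t\rceil\}$. Suppose that $r\ge1$ coordinates are not yet integers. Fewer than $r$ rows have $\ell_1$ norm greater than $\Theta$ on these coordinates. We can therefore move these coordinates in a nonzero direction that leaves those rows unchanged, until one more coordinate becomes an integer. Once a row has norm at most $\Theta$ on the remaining coordinates, its value changes by at most $\Theta$ in total, since each coordinate changes by less than one. At the end, every row has inner product at most $\Theta$ in modulus with the vector $(e_i-t)_i$.

Set $p(z)=\prod_i(1-\zeta_iz)^{e_i}$. Let $z$ satisfy the hypotheses and put $\xi=1/z$, so that $|\xi-\zeta_i|\ge\Lambda^{-5}$ for all $i$. Call $Q$ *distant* if $|\xi-z_Q|\ge2l_Q$. The smallest square containing any $\zeta_i$ is distant, so the maximal distant squares partition the $\zeta_i$. A maximal distant square is either the initial square or has a parent that is not distant. Hence there are $O(1)$ of them in each generation, and $O(L)$ in all. For $\zeta$ in such a square,

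$$\ln|1-\zeta z|=\ln|1-z_Qz|-\mathrm{Re}\sum_{j\ge1}\frac1j\Big(\frac{l_Q}{\xi-z_Q}\Big)^j\Big(\frac{\zeta-z_Q}{l_Q}\Big)^j .$$

The constant term is $O(L)$ in modulus, because $\Lambda^{-7}/2\le|1-z_Qz|\le1+3\Lambda^2$. The moduli of the other coefficients sum to at most $1$. Each square thus contributes $O(L\Theta)$ to $\sum_i(e_i-t)\ln|1-\zeta_iz|$, and the total is $O(L^3)$. □
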